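# A Dichotomy for Learning Latent Variable Models with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent minimum Bregman divergence principle asks for a model whose feature expectations match the data, after the hidden variables have been filled in by the model itself. We determine the complexity of finding such a model in additive form, for every divergence in a broad smooth class. If the divergence obeys a chain rule, the problem can be solved in time polynomial in the inverse accuracy, and it is CLS-complete when the accuracy is written in binary. Otherwise it is PPAD-complete, even at inverse polynomial accuracy and with one hidden bit. Among separable divergences only Kullback-Leibler is on the tractable side. Hence, unless PPAD is contained in PLS, no descent method can do for squared distance or the Itakura-Saito distortion what EM does for likelihood. We also give tractable non-separable replacements for these divergences, and show that the same chain rule decides whether the true model is always stable under repeated imputation and refitting.

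**Index Terms:** unsupervised learning, Bregman divergence, latent maximum entropy, EM algorithm, alternating minimization, PPAD, CLS.

## 1 Introduction

When the data are fully observed, fitting a model to given feature expectations is a convex program, whichever Bregman divergence is used. When some variables are hidden, the target expectations must be computed from the model's own conditional distribution, and the constraints become non-linear. For the Kullback-Leibler (KL) divergence, Wang, Schuurmans and Zhao [19] showed that the log-linear solutions are the stationary points of the likelihood, so the EM algorithm [4] finds them.

Wang and Schuurmans [18] extended this formulation to the *latent minimum Bregman divergence* (LMB) principle. Their aim was to give unsupervised counterparts to the supervised methods built on other divergences. The step on which this program rests is finding a *feasible* additive model, and they proposed an alternating minimization (AM) algorithm for it.

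In this paper we determine for which divergences that step can be carried out. The answer depends only on whether the divergence obeys a *chain rule*, that is, whether it splits into a divergence between observed marginals and an expected divergence between hidden conditionals.

| | Chain rule (e.g. KL) | No chain rule (e.g. squared distance, Itakura-Saito) |
|---|---|---|
| Inverse polynomial accuracy | polynomial time | PPAD-complete |
| Accuracy written in binary | CLS-complete | PPAD-complete |
| True model under refitting | always locally attracting | can be unstable |

Here PPAD is the class for which computing a Nash equilibrium is complete. PLS is the class of problems solvable by local improvement of an efficiently computable objective, in any number of steps, and CLS = PPAD ∩ PLS [7]. The right-hand column is therefore evidence against all monotone training procedures, however slow. For superlinear generators, such as squared distance, we complement it with a polynomial time algorithm at each fixed accuracy and scale.

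Earlier work analyzes particular algorithms. Alternating minimization [2] has been studied for general Bregman divergences by Hayashi [10], and rates for EM in exponential families are given in [12]. EM with a general entropy in the E-step appears in [16]. Each of these procedures decreases an objective, but outside the chain rule class the fixed points of AM need not satisfy the LMB constraints. In particular, Section 3 gives a counterexample to Theorem 2 of [18]. NP-hardness results such as [17] concern global likelihood maximization. We know of no earlier completeness result for the feasibility problem, even for KL, where our theorem says that finding an approximate fixed point of EM is CLS-complete.

## 2 The LMB feasibility problem

The complete data are $(y,z)$, where $y$ is observed and ranges over a finite set, and $z\in\{1,\dots,k\}$ is hidden. The number $k\ge2$ is fixed. Each $y$ has a base weight $\mu_y>0$. Counting measure has $\mu_y=1$. For a continuous observed variable with features constant on bins, $\mu_y$ is the length of a bin.

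A density is a family of vectors $p_y\in\mathbb R_+^k$. We write $|\cdot|$ for the $\ell_1$ norm, $\mathbf 1$ for the all-ones vector, and $\Sigma$ for the probability simplex in $\mathbb R^k$. Thus $|p_y|$ is the observed marginal density and $p_y/|p_y|\in\Sigma$ is the conditional distribution of $z$. We consider divergences

$$B_\Phi(p;q)=\sum_y\mu_y\,\Delta_\Phi(p_y;q_y),\qquad \Delta_\Phi(u;v)=\Phi(u)-\Phi(v)-\nabla\Phi(v)\cdot(u-v).$$

The *generator* $\Phi$ is a closed convex function that is infinite outside $\mathbb R_+^k$ and $C^3$ on the open orthant. After subtracting an affine function, $\Phi\ge0$ and $\Phi(q_0)=0$ at a default vector $q_0>0$. We assume that for some constant $c$ and all $M\ge2$:

- **(A1)** $\nabla^2\Phi(p)\succeq M^{-c}I$ whenever $p>0$ and $|p|\le M$.
- **(A2)** $\Phi\le M^c$ on $[1/M,M]^k$.
- **(A3)** $\Phi$ can be evaluated at rational $p>0$ in time polynomial in the length of $p$ and the number of bits required.

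Joint convexity is not assumed. A generator is *separable* if $\Phi(p)=\sum_z\phi(p_z)$, which is the case treated in [18].

**Examples**

1. $\phi(t)=t\log t-t+1$ gives the KL divergence.
2. $\phi(t)=(t-1)^2$ on $t\ge0$ gives squared distance.
3. $\phi(t)=t-\log t-1$ gives the Itakura-Saito distortion.
4. For any of these $\phi$, the function $\Phi(p)=\phi(|p|)+\sum_zp_z\log(kp_z/|p|)$ is a generator. It applies $\phi$ to the observed marginal and KL to the hidden conditional.

An instance consists of rational weights $\mu_y$, an empirical distribution $\tilde p$ of $y$, features $f_0\equiv1,f_1,\dots,f_N$ with values in $[-1,1]$, and an accuracy $0<\varepsilon<1$. Let $F_y$ be the $k\times(N+1)$ matrix with entries $f_i(y,z)$. The LMB principle minimizes $B_\Phi(p;q_0)$ subject to

$$\sum_y\mu_yF_y^\top p_y=\sum_y\tilde p_yF_y^\top\frac{p_y}{|p_y|}.\tag{1}$$

The constraint for $f_0$ normalizes $p$. As in [18], solutions of (1) are sought among the *additive models*

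$$p_y=P(F_y\lambda),\qquad P(s)=\arg\max_p\{s\cdot p-\Phi(p)\}.$$

We call $F_y\lambda$ the *score* of $y$. The link $P$ is defined wherever the maximum is attained, and is monotone: $(s-s')\cdot(P(s)-P(s'))\ge0$. Where $P(s)>0$, it is the $C^2$ local inverse of $\nabla\Phi$. For KL, the additive models are the log-linear ones.

**Definition 1.** *A pair $(\lambda,\pi)$ with all $\pi_y\in\Sigma$ is $\varepsilon$-feasible if every $p_y=P(F_y\lambda)$ is defined and*

$$\big|p_y-|p_y|\pi_y\big|\le\varepsilon\ \text{ for all }y,\qquad \|G(\lambda,\pi)\|_\infty\le\varepsilon,$$

*where $G(\lambda,\pi)=\sum_yF_y^\top(\mu_yp_y-\tilde p_y\pi_y)$. The problem $\mathrm{LMB}(\Phi)$ is to find such a pair.*

Including $\pi$ gives (1) a meaning when $p_y=0$. As usual for numerical search problems, solutions are checked by a finite precision test that accepts all $\varepsilon/2$-feasible pairs and only $\varepsilon$-feasible ones. Our results hold for any such test.

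The scale of an instance is measured by

$$V=\max\Big(1,\sum_y\mu_y\Big),\quad D=\max\Big(1,\max_y\frac{\tilde p_y}{\mu_y}\Big),\quad W=\max\Big(\frac1\varepsilon,\,V,\,\max_y\frac1{\mu_y}\Big).$$

Note that $D\le W$. For counting measure, $W$ is the larger of $1/\varepsilon$ and the number of values of $y$. Constants and polynomials below may depend on $\Phi$.

## 3 Preliminaries: The chain rule and capped links

**Definition 2.** *$\Phi$ obeys the chain rule if $\Phi(p)=g(|p|)+|p|\,H(p/|p|)$ on the open orthant, for some functions $g$ and $H$.*

In that case $\Delta_\Phi(p;q)=\Delta_g(|p|;|q|)+|p|\,\Delta_H(p/|p|;q/|q|)$. Examples 1 and 4 have this form. Such functions are used as dilated prox functions in game solving [11]. The last assertion of the next lemma is in the spirit of Csiszár's axiomatic characterization of KL [1].

**Lemma 1.** *The following are equivalent.*

1. *$\Phi$ obeys the chain rule.*
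2. *$\nabla^2\Phi(p)\,p$ is a multiple of $\mathbf 1$ for every $p>0$.*
3. *For all $q>0$ and $m>0$, the minimizer of $\Delta_\Phi(\cdot\,;q)$ on $\{|p|=m\}$ is $mq/|q|$.*

*A separable generator satisfies them only if its divergence is a multiple of KL.*

*Proof.* Let $\Psi(p)=p\cdot\nabla\Phi(p)-\Phi(p)$. Then $\nabla\Psi(p)=\nabla^2\Phi(p)p$, so condition 2 says that $\Psi$ depends only on $|p|$. This is equivalent to condition 1, because

$$\frac{d}{dm}\frac{\Phi(m\pi)}{m}=\frac{\Psi(m\pi)}{m^2}.$$

Condition 3 says that $\nabla\Phi(tq)-\nabla\Phi(q)$ is a multiple of $\mathbf 1$ for all $t>0$. Differentiating or integrating in $t$ shows that this is equivalent to condition 2. In the separable case, condition 2 says that $t\phi''(t)$ is constant. ∎

Condition 3 says that the backward projection of AM, which projects the model onto the densities with the empirical marginal, preserves conditionals. When it fails, AM can stop at an infeasible model.

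**Counterexample.** Take squared distance, counting measure, $k=2$, and one non-constant feature $f$. Let $p=\frac16+\frac1{12}f$, and let $r$ be its backward projection.

| $y$ | $f(y,\cdot)$ | $\tilde p_y$ | $p_y$ | $r_y$ |
|---|---|---|---|---|
| 1 | $(2,0)$ | $7/12$ | $(1/3,1/6)$ | $(3/8,5/24)$ |
| 2 | $(0,0)$ | $1/6$ | $(1/6,1/6)$ | $(1/12,1/12)$ |
| 3 | $(-1,-1)$ | $1/4$ | $(1/12,1/12)$ | $(1/8,1/8)$ |

Both $p$ and $r$ give $f$ the expectation $1/2$. Hence $p$ is the forward projection of $r$ onto the additive models, and is a fixed point of AM. But the right side of (1) for $f$ equals $19/36$. Lemma 4 and Theorem 2 of [18] therefore fail for squared distance.

Since $P$ need not be defined everywhere, our algorithms use a capped version. Put $M=2W$ and

$$\Phi_M^*(s)=\max_{|p|\le M}\{s\cdot p-\Phi(p)\},\qquad \Phi_\Sigma^*(s)=\max_{p\in\Sigma}\{s\cdot p-\Phi(p)\}.$$

Let $P_M(s)$ and $P_\Sigma(s)$ be the maximizers, and let $G_M$ be $G$ with $P_M$ in place of $P$.

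**Lemma 2.** *The maps $P_M=\nabla\Phi_M^*$ and $P_\Sigma=\nabla\Phi_\Sigma^*$ are $M^c$-Lipschitz. They and their potentials can be evaluated to any precision in polynomial time. If $\|G_M(\lambda,\pi)\|_\infty<1$, then $P_M(F_y\lambda)=P(F_y\lambda)$ for all $y$. Under the chain rule,*

$$P_M(s)=|P_M(s)|\,P_\Sigma(s).\tag{2}$$

*Proof.* By (A1) and closedness, $\Phi$ is $M^{-c}$-strongly convex on both sets, which gives the first claim.

Imposing $p\ge u\mathbf 1$ changes either maximum by $O(u(1+M\|s\|_\infty))$, as one sees by mixing the maximizer with $\mathbf 1/k$. By (A2) and (A3), the ellipsoid method [9] solves the restricted problem in time polynomial in $\log(1/u)$, the input length and the number of bits required. Strong convexity converts accuracy of the value into accuracy of the maximizer.

If $\|G_M\|_\infty<1$, the coordinate for $f_0$ gives $\sum_y\mu_y|P_M(F_y\lambda)|<2$. Hence $|P_M(F_y\lambda)|<M$, and the cap is inactive.

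Under the chain rule we may normalize $g(1)=0$. Then $\Phi(m\pi)=g(m)+m\Phi(\pi)$ for $m>0$, and by closedness this holds for all $\pi\in\Sigma$. For each fixed $m>0$ the best $\pi$ is therefore $P_\Sigma(s)$, which proves (2). ∎

Put $\alpha=\varepsilon/8$.

**Lemma 3.** *There is a computable bound $\Gamma$, polynomial in $V$, $D$ and $1/\varepsilon$, such that for all $\lambda$ and $\pi$,*

$$\lambda\cdot G_M(\lambda,\pi)\ \ge\ \sum_y\big[\mu_y\Phi_M^*(F_y\lambda)-\tilde p_y\,\pi_y\cdot F_y\lambda\big]\ \ge\ -\Gamma-\frac\alpha2|\lambda|.$$

*Proof.* The first inequality holds because $s\cdot P_M(s)\ge\Phi_M^*(s)$, as $\Phi\ge0$. For the second, let $u=\alpha/(2kV)$ and $r_y=(\tilde p_y/\mu_y)\pi_y+u\mathbf 1$. Then $|r_y|\le M$. Using $r_y$ in the definition of $\Phi_M^*$ bounds the $y$th term below by $-\mu_y(uk|\lambda|+\Phi(r_y))$. Since $r_y\in[u,D+1]^k$, assumption (A2) completes the proof. ∎

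## 4 Algorithms for finding feasible models

We first treat arbitrary generators. We use the standard fact that finding $\lambda$ with $\|T(\lambda)-\lambda\|_\infty\le\delta$ is in PPAD, when $T$ is a Lipschitz self-map of a box that can be evaluated to any precision in polynomial time [6, 14]. The Lipschitz constant and $\delta$ may be given in binary.

The proof also borrows two ideas: the correspondence between relaxed constraints and $\ell_1$ penalties [5], and Maurey's sampling argument [15] followed by enumeration, as in [13].

**Theorem 1.** *For every generator, every instance has an $\varepsilon$-feasible pair, and $\mathrm{LMB}(\Phi)$ is in PPAD. If also $\Phi(p)/|p|\to\infty$ as $|p|\to\infty$, the problem is solvable in polynomial time for fixed $\varepsilon$ and bounded $V$ and $D$.*

*Proof.* Let $\omega=\varepsilon/(8k)$ and $\sigma(p)=(p+\omega\mathbf 1)/(|p|+k\omega)$. This map is $O(1/\omega)$-Lipschitz and satisfies $\big|p-|p|\sigma(p)\big|\le2k\omega=\varepsilon/4$. Let $\hat G(\lambda)$ be $G_M(\lambda,\pi)$ with $\pi_y=\sigma(P_M(F_y\lambda))$. It has a Lipschitz constant $\ell=\mathrm{poly}(N,W)$ in the sup norm.

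Put $R=4\Gamma/\alpha+1$ and define, on $[-R,R]^{N+1}$,

$$T(\lambda')=\arg\min_{\|\lambda\|_\infty\le R}\Big\{\tfrac12\|\lambda-\lambda'+\hat G(\lambda')\|_2^2+\alpha|\lambda|\Big\}.$$

This is soft thresholding followed by clipping, so the standard fact applies. Find $\lambda'$ such that $\lambda=T(\lambda')$ satisfies $\|\lambda-\lambda'\|_\infty\le\alpha/(4(1+\ell))$.

Let $v=\lambda'-\lambda-\hat G(\lambda')$, so that $\|v+\hat G(\lambda)\|_\infty\le\alpha/4$. The optimality condition for $T$ gives $\lambda\cdot v\ge\alpha|\lambda|$, and also $\|v\|_\infty\le\alpha$ if $\lambda$ is interior to the box. Thus $\lambda\cdot\hat G(\lambda)\le-\frac34\alpha|\lambda|$, and Lemma 3 yields $|\lambda|\le4\Gamma/\alpha<R$. So $\lambda$ is interior and $\|\hat G(\lambda)\|_\infty\le5\alpha/4$. By Lemma 2 we have an $\varepsilon/4$-feasible pair, which can be rounded to a rational $\varepsilon/2$-feasible one.

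Now suppose $\Phi$ is superlinear. On $\{\|s\|_\infty\le R\}$ the link $P$ is defined, bounded and Lipschitz, with constants depending only on $R$. Write $\lambda$ as the mean of a random vector in $\{0,\pm Re_0,\dots,\pm Re_N\}$, and let $\hat\lambda$ be the average of $S$ independent copies. Each coordinate of $F_y\hat\lambda$ has variance at most $R^2/S$, so

$$\mathbb E\sum_y(\mu_y+\tilde p_y)\,|F_y(\hat\lambda-\lambda)|\le(V+1)kR/\sqrt S.$$

For some $S$ depending only on $\varepsilon$, $V$ and $D$, one realization of $\hat\lambda$, with $\pi_y=\sigma(P(F_y\hat\lambda))$, is therefore $\varepsilon/3$-feasible. It suffices to test all $(2N+3)^S$ candidates. ∎

Under the chain rule there is a substitute for the negative log-likelihood:

$$L(\lambda)=\sum_y\big[\mu_y\Phi_M^*(F_y\lambda)-\tilde p_y\Phi_\Sigma^*(F_y\lambda)\big].\tag{3}$$

**Theorem 2.** *If $\Phi$ obeys the chain rule, then $\mathrm{LMB}(\Phi)$ is in CLS and is solvable in time polynomial in the input length and $W$.*

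*Proof.* Set $\pi_y=P_\Sigma(F_y\lambda)$. Then $\nabla L=G_M(\lambda,\pi)$, and by (2) the first requirement of Definition 1 holds with no error. Let

$$L_\alpha(\lambda)=L(\lambda)+\alpha\sum_i\sqrt{1+\lambda_i^2}.$$

Since $\Phi_\Sigma^*(s)\le s\cdot P_\Sigma(s)$, Lemma 3 gives $L_\alpha\ge-\Gamma+\alpha|\lambda|/2$. Also $L_\alpha(0)\le O(N+1)$. Hence the sublevel set $\{L_\alpha\le L_\alpha(0)+1\}$ has radius $\mathrm{poly}(N,W)$.

The gradient of $L_\alpha$ has a Euclidean Lipschitz constant $\ell=\mathrm{poly}(N,W)$. If $\|\nabla L_\alpha\|_2\le2\alpha$, then $\|G_M\|_\infty\le3\alpha<\varepsilon/2$, and we are done by Lemma 2. If $\|\nabla L_\alpha\|_2\ge\alpha$, a gradient step of size $1/\ell$ decreases $L_\alpha$ by at least $\alpha^2/(2\ell)$. Half of this decrease survives when iterates and values are rounded to a grid of mesh $1/\mathrm{poly}(N,W)$.

Descent from $0$ therefore stops after $\mathrm{poly}(N,W)$ steps. Each step takes time polynomial in the input length alone, so local search on the grid points of the sublevel set places the problem in PLS. Theorem 1 and the equality CLS = PPAD ∩ PLS [7] finish the proof. ∎

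For Example 4, this gives an efficient method that measures fit to the observed data by squared distance or the Itakura-Saito distortion, and that imputes with the model's own conditional distribution.

## 5 Hardness of finding feasible models

We reduce from the following problem.

**Box problem.** Given a rational $n\times n$ matrix $A$ and vector $b$ with entries in $[-1,1]$, and $0<\delta<1$, find $x\in[-1,1]^n$ such that for all $i$,

$$x_i<1\ \Rightarrow\ (Ax+b)_i\ge-\delta,\qquad x_i>-1\ \Rightarrow\ (Ax+b)_i\le\delta.$$

Two published results apply to it.

- *It is PPAD-hard for $\delta=1/4$.* By [3], finding a $\delta$-well-supported equilibrium of a two-action polymatrix game, with payoffs normalized to $[0,1]$, is PPAD-hard for every $\delta<1/3$. Let player $i$ use the first action with probability $(1+x_i)/2$, and let $(Ax+b)_i$ be the payoff advantage of the second action.
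- *It is CLS-hard for symmetric $A$ and $\delta$ in binary.* After rescaling, this is the problem of finding an approximate KKT point of a quadratic function on a box, which is CLS-complete [8].

Fix a rational vector $p^\circ>0$, and put

$$m^\circ=|p^\circ|,\quad\pi^\circ=p^\circ/m^\circ,\quad s^\circ=\nabla\Phi(p^\circ),\quad J=\nabla^2\Phi(p^\circ)^{-1},\quad J_\pi=(J-\pi^\circ\mathbf 1^\top J)/m^\circ.$$

The matrices $J$ and $J_\pi$ are the derivatives of $P$ and $P/|P|$ at $s^\circ$. If the chain rule fails, Lemma 1 lets us choose $p^\circ$ so that $\pi^\circ$ and $J\mathbf 1$ are linearly independent, and we do so. The next lemma is where the two cases separate.

**Lemma 4.** *Suppose that the chain rule fails or that $A$ is symmetric. Then*

$$A=\sum_jU_j^\top(w_jJ-d_jJ_\pi)U_j\tag{4}$$

*with at most $n^2$ terms, where $U_j$ is $k\times n$, $w_j>0$ and $d_j\ge0$. The entries of $U_j$ and the numbers $w_j$, $1/w_j$, $d_j$ are $O(1)$, and can be computed to any precision in polynomial time.*

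*Proof.* If the chain rule fails, take $w_j=1$ and $d_j=m^\circ$ for $j=1,\dots,n$. The middle factor becomes $\pi^\circ(J\mathbf 1)^\top$. By linear independence we can choose $U_j$ so that $U_j^\top\pi^\circ=e_j$ and $(J\mathbf 1)^\top U_j$ is row $j$ of $A$.

If $A$ is symmetric, write $A=\sum_j\gamma_jv_jv_j^\top$ with $|\gamma_j|\le1$, where $v_j$ ranges over the $n^2$ vectors $e_i$ and $e_i\pm e_{i'}$ with $i<i'$. Fix a rational $\xi\ne0$ orthogonal to $\pi^\circ$, and let $\theta=\xi^\top J\xi>0$. Then $\xi^\top J_\pi\xi=\theta/m^\circ$. Take $U_j=\xi v_j^\top$, $w_j=2/\theta$ and $d_j=m^\circ(2-\gamma_j)/\theta$.

Since $\Phi$ is $C^3$, finite differences and (A3) give $s^\circ$ and $J$ to any precision. ∎

To enforce the box, we use observed values whose scores do not depend on $z$. Their contribution to $G$ does not depend on $\pi$, and is governed by $\nu(t)=|P(t\mathbf 1)|$. Write $\nu_0=\nu(0)=|q_0|$.

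**Lemma 5.** *The function $\nu$ is non-decreasing on its domain. There are a rational $\beta\in(0,1)$ and $c_0>0$ such that the domain contains $(-\infty,2\beta]$ and*

$$(t-t^\circ)(\nu(t)-\nu(t^\circ))\ge c_0\min(|t-t^\circ|,|t-t^\circ|^2)\qquad\text{for }t^\circ\in\{0,\beta\}.$$

*Moreover, $\nu(-t)\le ku+u^{-c}/t$ for $t>0$ and $0<u\le1/2$.*

*Proof.* Monotonicity follows from that of $P$. Near $0$, the function $\nu$ is $C^1$ with $\nu'(0)=\mathbf 1^\top\nabla^2\Phi(q_0)^{-1}\mathbf 1>0$. Choose $\beta$ so that $\nu'>0$ on $[-\beta,2\beta]$. The displayed bound then follows from monotonicity.

For $t>0$, the maximum of $-t|p|-\Phi(p)$ is attained because $\Phi\ge0$. Comparing the maximizer with $u\mathbf 1$ gives $t\,\nu(-t)\le tku+\Phi(u\mathbf 1)$, and (A2) applies. ∎

**Lemma 6. (Simulation)** *Under the hypothesis of Lemma 4, the box problem reduces in polynomial time to $\mathrm{LMB}(\Phi)$. The resulting instance has $N=n+1$, $W=\mathrm{poly}(n,1/\delta)$, and $V,D=O(1)$.*

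*Proof.* **Construction.** Round $U_j,w_j,d_j$ to rationals, so that the right side of (4) becomes a matrix $\hat A$ within $\delta/(200n)$ of $A$ in every entry. Put $\kappa=\delta/(16n)$ and $c_1=c_0\beta^2/9$. Choose the following parameters in order, with $1/h$, $\Lambda$, $K$ and $1/\rho$ positive integers:

- $h$ of order $\delta/n^4$, with a sufficiently small constant, so that in particular $h^2\le\kappa$;
- $\Lambda$ of order $n^3/h^2$, with a sufficiently large constant, so that in particular $\Lambda\nu_0\ge40n$;
- $K$ such that $\Lambda\nu(-K\kappa)\le\delta/4$, which implies $\nu(-K)\le\nu_0/2$;
- $\rho$ such that $3n\rho\Lambda\nu_0<c_1h^4$;
- $\varepsilon=\rho h^2$.

By Lemma 5, all these numbers and their reciprocals can be taken polynomial in $n$ and $1/\delta$.

Let $\hat s$ be rational and within $h^2$ of $s^\circ$. Let $\hat\nu_0,\hat\nu_\beta$ be positive rationals within $\varepsilon$ of $\nu(0),\nu(\beta)$. Choose non-negative vectors $r^+,r^-$ with entries $O(n^2/h)$ such that

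$$r^--r^+=b-\frac1h\sum_jU_j^\top(w_jp^\circ-d_j\pi^\circ).$$

The model parameter is $\lambda=(a,\tau,x)\in\mathbb R^{n+2}$. The table specifies the features through the scores, which are linear in $\lambda$. The coordinate $a$ multiplies the constant feature.

| Observed value | Score | Weight | Data mass |
|---|---|---|---|
| first anchor | $a\mathbf 1$ | $1$ | $\hat\nu_0$ |
| second anchor | $(a+\beta\tau)\mathbf 1$ | $1$ | $\hat\nu_\beta$ |
| term $j$ | $a\mathbf 1+\tau\hat s+hU_jx$ | $\rho w_j/h^2$ | $\rho d_j/h^2$ |
| wall $(i,\pm)$ | $t_i^\pm\mathbf 1$, where $t_i^\pm=a-K\tau\pm Kx_i$ | $\rho\Lambda/K$ | $\rho r_i^\pm/K$ |

We normalize this instance at the end. Let $(\lambda,\pi)$ be any $\varepsilon$-feasible pair for it.

**Step 1: every solution is localized.** Put $\lambda^\circ=(0,1,0)$ and $\eta=|a|+|\tau-1|$. Feasibility gives

$$\sum_y\big(F_y(\lambda-\lambda^\circ)\big)\cdot(\mu_yp_y-\tilde p_y\pi_y)\le\varepsilon(\eta+|x|).\tag{5}$$

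We bound the left side from below.

One of $|a|$ and $|a+\beta(\tau-1)|$ is at least $\beta\eta/3$. By Lemma 5, the anchors contribute at least $c_1\min(\eta,\eta^2)-2\varepsilon\eta$.

For term $j$, let $s_j$ be its score. Monotonicity gives $(s_j-\hat s)\cdot p_j\ge(s_j-\hat s)\cdot P(\hat s)$. Since $\|s_j-\hat s\|_\infty=O(\eta+|x|)$ and $P(\hat s)=O(1)$, these terms together contribute at least $-O(\rho n^2/h^2)(\eta+|x|)$.

For the walls, write $t_i^\pm=K(\zeta_i^\pm-1)$, so that $|\zeta_i^\pm\mp x_i|\le\eta$. Wall $(i,\pm)$ contributes

$$\rho\Lambda\,\zeta_i^\pm\nu(t_i^\pm)-\rho r_i^\pm\zeta_i^\pm.$$

The second parts sum to at least $-O(\rho n^3/h)(\eta+|x|)$. For the first parts, checking the cases $\zeta<0$, $0\le\zeta<1$ and $\zeta\ge1$ gives

$$\zeta\,\nu(K(\zeta-1))\ge\nu_0(\zeta-1)\qquad\text{and}\qquad\zeta\,\nu(K(\zeta-1))\ge-\nu_0|\zeta|/2.$$

For each $i$, apply the first bound to a wall with $\pm x_i=|x_i|$ and the second to the opposite wall. The first parts then sum to at least $\rho\Lambda\nu_0(|x|/2-n-3n\eta/2)$.

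By the choice of $\Lambda$, the two $O(\cdot)$ terms and the terms in $\varepsilon$ total at most $\rho\Lambda\nu_0(\eta+|x|)/4$. So (5) yields

$$c_1\min(\eta,\eta^2)+\tfrac14\rho\Lambda\nu_0|x|\le\rho\Lambda\nu_0\,n(1+2\eta).$$

The choice of $\rho$ excludes $\eta\ge1$. The right side is thus at most $3n\rho\Lambda\nu_0$, and

$$\eta\le h^2,\qquad|x|\le12n.\tag{6}$$

**Step 2: the constraints reproduce $Ax+b$.** By the definition of $r^\pm$, the $x$-block of $G/\rho$ equals

$$\frac1h\sum_jU_j^\top\big[w_j(p_j-p^\circ)-d_j(\pi_j-\pi^\circ)\big]+b+\Lambda\big(\nu(t_i^+)-\nu(t_i^-)\big)_{i=1}^n.$$

By (6), $s_j-s^\circ=hU_jx+O(h^2)$ and $hU_jx=O(hn)$. In particular $|p_j|\ge m^\circ/2$, so $\pi_j$ is within $O(\varepsilon)$ of $p_j/|p_j|$. Taylor's theorem gives

$$p_j-p^\circ=hJU_jx+O(h^2n^2),\qquad\pi_j-\pi^\circ=hJ_\pi U_jx+O(h^2n^2).$$

The first term of the block is therefore $\hat Ax+O(hn^4)$ in each coordinate. Also $\|(\hat A-A)x\|_\infty\le\delta/16$ and $\varepsilon/\rho=h^2$. By the choice of $h$,

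$$\big|(Ax+b)_i+\Lambda\nu(t_i^+)-\Lambda\nu(t_i^-)\big|\le\delta/4\qquad\text{for all }i.\tag{7}$$

**Step 3: the walls reproduce the box.** Suppose $x_i\ge1+\kappa$. Since $\eta\le\kappa$, we have $t_i^+\ge0$ and $t_i^-\le-K$. The wall terms in (7) then total at least $\Lambda\nu_0/2\ge20n$, while $|(Ax+b)_i|\le12n+1$, a contradiction. By symmetry, $|x_i|<1+\kappa$.

Let $\bar x_i=\operatorname{sign}(x_i)$ if $|x_i|\ge1-2\kappa$, and $\bar x_i=x_i$ otherwise. Then $|\bar x-x|\le2n\kappa=\delta/8$. If $\bar x_i<1$, then $x_i<1-2\kappa$, so $t_i^+\le-K\kappa$ and $\Lambda\nu(t_i^+)\le\delta/4$. Now (7) gives $(Ax+b)_i\ge-\delta/2$, and hence $(A\bar x+b)_i\ge-\delta$. The case $\bar x_i>-1$ is symmetric. So $\bar x$ solves the box problem.

**Normalization.** The total data mass $m_{\rm tot}$ lies between positive constants. The total weight, and each ratio of data mass to weight, is $O(1)$. Divide all weights and data masses by $m_{\rm tot}$. Divide the non-constant features by an integer bound $Q=O(K)$ on their values, and ask for accuracy $\varepsilon/(Q\max(1,m_{\rm tot}))$. A solution of this valid instance rescales to an $\varepsilon$-feasible pair of the instance above. ∎

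Combining the reduction with Section 4 gives our main result.

**Theorem 3. (Dichotomy)** *Let $\Phi$ be a generator with $k\ge2$ hidden states.*

1. *If $\Phi$ obeys the chain rule, then $\mathrm{LMB}(\Phi)$ is CLS-complete, and is solvable in time polynomial in the input length and $W$.*
2. *Otherwise $\mathrm{LMB}(\Phi)$ is PPAD-complete, even when $W$ is polynomial in $N$, $V$ and $D$ are bounded, and all weights $\mu_y$ are equal.*

*A separable divergence falls in the first case exactly when it is a multiple of KL.*

*Proof.* The upper bounds are Theorems 1 and 2. In the first case, apply Lemma 6 to the symmetric box problem. In the second, apply it to the general box problem with $\delta=1/4$.

In the second case $w_j=1$, so before normalization every weight is a polynomially bounded integer multiple of $\rho/K$. Split each observed value into that many identical copies to make the weights equal. Averaging $\pi$ over the copies preserves $\varepsilon$-feasibility. The last sentence follows from Lemma 1. ∎

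Consider any training procedure that has states of polynomial length and polynomial time steps, and that strictly improves a polynomial time computable objective until it is $\varepsilon$-feasible. Such a procedure places $\mathrm{LMB}(\Phi)$ in PLS. Without the chain rule it can therefore exist only if PPAD = CLS, even if exponentially many steps are allowed.

The reduction needs smoothness and a positive definite Hessian only near $q_0$ and $p^\circ$, and uses (A2) only at small multiples of $\mathbf 1$. PPAD-hardness thus also holds for the Bernoulli entropy on $[0,1]$, the remaining example in [18].

## 6 Information geometry of refitting

The chain rule also separates two kinds of dynamics, with no complexity assumption. The direct analogue of EM imputes with the current conditionals $\pi_y$ and then takes the forward projection. This *refitting step* $\lambda\mapsto\lambda'$ is defined by

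$$\sum_y\mu_yF_y^\top P(F_y\lambda')=\sum_y\tilde p_yF_y^\top\pi_y.\tag{8}$$

Its fixed points are the feasible additive models. Under the chain rule we take $\pi_y=P_\Sigma(F_y\lambda)$, and by Lemma 1 the step agrees with AM on positive models.

Call $\lambda^\circ$ a *regular true parameter* if its densities are positive, $\tilde p_y=\mu_y|p_y|$ for all $y$, and the map from $\lambda$ to the observed marginal has injective derivative at $\lambda^\circ$. For KL, the first part of the next theorem is known [4, 12].

**Theorem 4.** *Under the chain rule, every regular true parameter is locally attracting for refitting. If $\tilde p>0$, the residuals $G$ are also square-summable along every infinite sequence of refitting steps. Without the chain rule, there is a model with three observed values and three features that has an unstable regular true parameter.*

*Proof.* Let $J_y$ be the derivative of $P$ at $F_y\lambda^\circ$. With exact conditionals, $G=\sum_y(\mu_y|p_y|-\tilde p_y)F_y^\top\pi_y$. Its derivative at $\lambda^\circ$, and the derivative of the left side of (8), are

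$$I_o=\sum_y\mu_yF_y^\top\pi_y(J_y\mathbf 1)^\top F_y,\qquad I_c=\sum_y\mu_yF_y^\top J_yF_y\succ0.$$

By the implicit function theorem, the refitting map has derivative $I-I_c^{-1}I_o$ at $\lambda^\circ$.

Under the chain rule, $\pi_y=J_y\mathbf 1/(\mathbf 1^\top J_y\mathbf 1)$ by Lemma 1. So $I_o$ is symmetric. It is positive definite by regularity, and $I_o\preceq I_c$ by the Cauchy-Schwarz inequality. The eigenvalues of $I-I_c^{-1}I_o$ therefore lie in $[0,1)$.

For square-summability, note that the models are normalized after one step, so the cap is inactive. Let $s_y,p_y$ and $s_y',p_y'$ be consecutive scores and densities. Convexity of $\Phi_\Sigma^*$, equation (8) and (A1) give

$$\begin{aligned}L(\lambda)-L(\lambda')&\ge\sum_y\mu_y\big[\Phi_M^*(s_y)-\Phi_M^*(s_y')-p_y'\cdot(s_y-s_y')\big]\\&=\sum_y\mu_y\big[\Phi(p_y')-\Phi(p_y)-s_y\cdot(p_y'-p_y)\big]\ \ge\ \frac1{2M^c}\sum_y\mu_y\|p_y'-p_y\|_2^2.\end{aligned}$$

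Since $G=\sum_y\mu_yF_y^\top(p_y-p_y')$, we obtain $\|G\|_\infty^2\le2kVM^c\,(L(\lambda)-L(\lambda'))$. With $g(1)=0$, we also have $L\ge-\sum_y\mu_yg(\tilde p_y/\mu_y)$. The sum therefore telescopes to a finite value.

Now suppose the chain rule fails. Choose $U\in\mathbb R^k$ with $U\cdot\pi^\circ=1$ and $U\cdot J\mathbf 1=-1$. Take the two anchors of Lemma 6, and a third observed value with weight $\rho$ and score $a\mathbf 1+\tau s^\circ+xU$. Let the data be the marginal at $\lambda^\circ=(0,1,0)$.

The anchors contribute a positive definite $2\times2$ block $S_0$ to $I_o$. The third value contributes $O(\rho)$ to every entry, and exactly $-\rho$ to the last diagonal entry. Hence, for small $\rho$,

$$\det I_o=-\rho\det S_0+O(\rho^2)<0.$$

The matrix $I_o$ factors through the derivative of the marginal, so $\lambda^\circ$ is regular. Since $\det(I_c^{-1}I_o)<0$, this matrix has a negative real eigenvalue, and $I-I_c^{-1}I_o$ has an eigenvalue greater than $1$. Normalizing as in Lemma 6 does not change these eigenvalues. ∎

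For KL, $I_o$ and $I_c$ are the observed and complete information matrices. Without the chain rule, the observed information can be non-symmetric and can have negative eigenvalues. Lemma 4 exploits the same freedom to encode an arbitrary game.

## 7 Summary

For divergences that are sums over observed values and satisfy (A1)–(A3), we have classified the problem of finding feasible additive models under the LMB principle. With a chain rule, feasibility is stationarity of the potential (3), and descent finds it. Without one, feasibility is as hard as computing a Nash equilibrium, and refitting can move away from the true model even with exact data. The hardness results are worst-case statements, and we have not addressed the further task of selecting the best feasible model.

A supervised method built on a separable divergence other than KL thus has no efficient direct LMB counterpart unless PPAD is tractable. It does have one if the divergence is applied to the observed marginal and extended to the hidden variable by the chain rule, as in Example 4.
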